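# How Many Perturbations It Takes to Expose a Seemingly Stable Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier can have adversarial examples very close to almost every input while a huge batch of random perturbations finds none of them. We ask what changes if the test is run a few times, with each batch chosen after seeing the earlier labels. For arbitrary classifiers and data of bounded density in the $n$-dimensional ball, we find the exact limiting probability that the best such test fails. With $R$ batches of $N$ queries and attacks of size $\delta$, it is given by a binomial tail whose number of trials is the integer nearest to $\log(1/\delta)/\log\log N$. For attacks of size about $n^{-1/2}$, reliable detection therefore takes $\exp(n^{1/(2R-1)+o(1)})$ queries. A second batch lowers the exponent from $n$ to $n^{1/3}$, and a third lowers it to $n^{1/5}$. Between consecutive thresholds, extra queries give no asymptotic benefit.

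## 1. Introduction

A simple way to test a classifier is to perturb an input many times and see whether the label changes. Sutton, Zhou, Tyukin, Gorban, Bastounis and Higham [1] showed how misleading this can be. Even near a flat decision surface, a random perturbation several times larger than the smallest adversarial one changes the label with probability exponentially small in the dimension $n$. They call the coexistence of vulnerability and robustness to noise the *paradox of apparent stability*.

That calculation concerns a single batch of perturbations, all chosen before any label is seen. A tester who finds nothing can use the labels to design a second batch. How much of the exponential cost survives?

We answer this for any fixed number of batches. The data satisfy the bounded-density condition of [1], and the decision surface is arbitrary. The answer has three features.

- **Thresholds.** At the attack size $n^{-1/2+o(1)}$, reliable detection with $R$ batches takes $\exp(n^{1/(2R-1)+o(1)})$ queries.
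- **Plateaux.** Below this threshold, the best probability of detection is a step function of the exponent. Its possible jumps are at $1/3,1/5,1/7,\dots$
- **Exact heights.** The height of each step is an explicit binomial probability.

Table 1 shows the first few steps.

| Queries per batch, $\exp(n^\kappa)$ | $R=1$ | $R=2$ | $R=3$ | $R=4$ |
|---|---|---|---|---|
| $\kappa>1$ | 0 | 0 | 0 | 0 |
| $1/3<\kappa<1$ | 1 | 0 | 0 | 0 |
| $1/5<\kappa<1/3$ | 1 | 0.172 | 0 | 0 |
| $1/7<\kappa<1/5$ | 1 | 0.220 | 0.018 | 0 |
| $1/9<\kappa<1/7$ | 1 | 0.243 | 0.028 | 0.001 |

*Table 1. The limiting worst-case probability that the best test with $R$ batches finds no attack of size $\delta=n^{-1/2}\log n$. The values come from Theorem 2 with $A=2$ and $p=1/2$, the parameters of two classes that split the ball into equal volumes.*

Section 2 fixes notation. Section 3 states the main theorem and describes an optimal test, and Section 4 describes classifiers against which no test does better. Section 5 discusses earlier work and Section 6 concludes. The proofs are in the appendices.

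## 2. Notation

- $\|\cdot\|$ is the Euclidean norm, and logarithms are natural.
- $\mathbb B^n_\rho(x)$ is the closed ball of radius $\rho$ about $x$, and $\mathcal U$ is the uniform distribution on $\mathbb B^n=\mathbb B^n_1(0)$.
- $G$ is a standard Gaussian vector in $\mathbb R^n$, with law $\gamma_n$.
- Distances between probability laws are in total variation.
- For integers $k,t\ge1$ and $w\in(0,1]$,
$$F_{k,t}(w)=P\big(\mathrm{Bin}(k,1-w^{1/k})<t\big),\qquad F_{0,t}(w)=1.$$
These functions are nondecreasing in $w$. We have $F_{k,t}=1$ for $t>k$, and $F_{k,1}(w)=w$ for $k\geq1$.

## 3. The staircase of detection

### 3.1. Testing a classifier in batches

Following [1], a distribution $\mathcal D$ on $\mathbb B^n$ satisfies the *smeared absolute continuity* (SmAC) condition with parameter $A\ge1$ if $\mathcal D\le A\,\mathcal U$.

We describe a classifier by the Borel set $E\subset\mathbb R^n$ of inputs receiving the label that an attacker wants. Our only assumption is that $\mathcal U(E)\ge p$, for a fixed $p\in(0,1)$. By concentration of measure, almost every data point is within $\delta$ of $E$ once $\delta\sqrt n\to\infty$. The task is to find a witness.

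**Definition 1 (Audit).** An *$(R,N)$-audit* is a randomised algorithm that receives a point $x$ and submits $R$ successive batches of at most $N$ points of $\mathbb R^n$. After each batch it learns which of those points lie in $E$. It *detects* an attack if some submitted point lies in $E\cap\mathbb B^n_\delta(x)$. We write
$$\operatorname{miss}_n(R,N,\delta)=\inf_{\text{audits}}\ \sup_{E,\mathcal D}\ P(x\sim\mathcal D:\text{ no attack is detected}),$$
where the supremum is over $\mathcal U(E)\ge p$ and $\mathcal D\le A\,\mathcal U$.

An audit may use perturbations of any size to gather information, but only a small one counts as a detection. A point already in $E$ counts as its own witness. Only queries are charged, and computation is free.

### 3.2. The best miss probability is a binomial tail

**Theorem 2 (Detection improves in discrete steps).** Fix $R\ge1$, $A\ge1$ and $p\in(0,1)$. Let $\delta=\delta_n$ and $N=N_n$ satisfy
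$$\delta\to0,\qquad \delta\sqrt n\to\infty,\qquad \frac{\log\log N}{\log\log n}\to\infty,\qquad \frac{\log(1/\delta)}{\log\log N}\to\theta .$$
If $K\ge0$ is an integer with $|\theta-K|<\frac12$, then
$$\lim_{n\to\infty}\operatorname{miss}_n(R,N,\delta)=\min\big\{1,\ A\,(1-F_{K,R}(p))\big\}.$$

For $K\ge1$, the factor $1-F_{K,R}(p)$ equals $P(\mathrm{Bin}(K,1-p^{1/K})\ge R)$. One may read $K$ as the number of obstacles that a classifier can conceal one behind another. Each is present with probability $1-p^{1/K}$. A batch can get past one of them, and a further batch is needed to produce the witness.

The limit vanishes exactly when $R>K$. This threshold can be located more precisely.

**Corollary 3 (The cost of reliable detection).** Fix $R,A,p$ and $0<\alpha<\min\{1,A(1-p^{1/R})^R\}$. There are $c,C>0$ such that, for large $n$ and $C/\sqrt n\le\delta\le c$, the least $N$ with $\operatorname{miss}_n(R,N,\delta)\le\alpha$ satisfies
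$$c\,\delta^{-2/(2R-1)}\le\log N\le C\,\delta^{-2/(2R-1)}\log n .$$

Taking $R=1$ and $\delta=C/\sqrt n$ recovers the exponential cost found in [1]. Both statements follow from Theorems 4 and 5 below, as shown in Appendix A.

### 3.3. One batch can repair two scales of an input

**Theorem 4 (An audit that works for every classifier).** Fix $K\ge0$, $R,A,p$ and $\alpha>0$. There is $C$ with the following property. If $n\ge2$ and $n^{-1/(4K+2)}\le r\le\frac12$, and if
$$N\ge\exp(Cr^{-2}\log n),\qquad \delta\ge Cr^{2K+1},$$
then $\operatorname{miss}_n(R,N,\delta)\le A(1-F_{K,R}(p))+\alpha$.

The proof is in Appendix B. After a change of variables, the input is a sum of Gaussian increments at the scales $1,r,r^2,\dots$ A batch of the stated size can learn how the classifier depends on an entire increment, once the finer increments are averaged out. It can also be reused after its centre moves by $O(1/r)$ standard deviations.

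Together these allow one batch to correct two consecutive increments. The finest increment needs only a local search. So $2K+1$ scales behave like a game with $K$ levels.

A martingale inequality tells the audit which level to correct. That choice conditions the finer increments, so the audit also moves them slightly to restore their original distribution.

### 3.4. Classes with different centres

In the two balls model of [1], the classes are SmAC on unit balls centred at $\pm\epsilon\mathbf e_1$. Suppose a classifier has accuracy $q>0$ on the class centred at $\epsilon\mathbf e_1$. It then assigns that label to at least a fraction $q/A$ of that ball. Translating a point of the other class by $2\epsilon\mathbf e_1$ gives a SmAC point of the same ball. Theorem 4 therefore finds attacks of size $2\epsilon+\delta$, with $p=q/A$.

## 4. Balls of different sizes hide adversarial susceptibility

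**Theorem 5 (No audit does better).** Fix $K\ge1$, $R,A,p$ and $\alpha>0$. There is $c>0$ such that, for large $n$, all $N\ge2$ and all
$$\delta\le c\,(\log N)^{-(K-1/2)},$$
we have $\operatorname{miss}_n(R,N,\delta)\ge\min\{1,A(1-F_{K,R}(p))\}-\alpha$.

The set $E$ in the proof is the complement of a union of balls with $K$ different radii. A witness must leave every ball that contains the data point.

By the estimate of [1], small perturbations stay inside the largest such ball that the audit has not yet located. Perturbations large enough to leave it also leave all the smaller ones, and so reveal nothing about them. Each batch therefore uncovers at most one radius. The details are in Appendix C.

## 5. Discussion and relation to prior work

### 5.1. Existence and detection of adversarial examples

Fawzi, Moosavi-Dezfooli and Frossard [2] compared random and adversarial perturbations under curvature assumptions. Concentration of measure shows that small attacks exist for arbitrary classifiers [3, 4]. The SmAC model and the question of detection by sampling are taken from [1].

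### 5.2. Finding attacks with label queries

The closest work is on computational concentration of measure. Etesami, Mahloujifar and Mahmoody [5] find a nearby point of any large set in a product space with polynomially many queries. They also prove exponential lower bounds for non-adaptive algorithms in Hamming distance. Beigi, Etesami, Mahmoody and Najafi [6] attain the optimal order of Euclidean distance for Gaussian data. Both algorithms treat the coordinates one after another.

Theorem 2 covers every fixed number of batches, with matching exponents and probabilities. Practical label-only attacks such as [7] are iterative. Głuch and Urbanke [8] bound the total number of queries in terms of the entropy of the decision boundary.

### 5.3. Origins of the methods

Revealing one hidden component per round is a standard lower-bound method in parallel optimisation [9]. A recent use for diffusion sampling is [10].

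The upper bound uses low-degree learning [11, 12], rejection sampling from a pool drawn in advance (as in [13]) and Talagrand's transport inequality [14]. Transporting one increment at a time is the Knothe–Rosenblatt idea, also used in [6]. Restarting from a promising node recalls [15], and the potential in Lemma 8 resembles the martingales of Azéma and Yor [16]. Inequality (1) is a case of the reliability comparison of Pledger and Proschan [17].

## 6. Conclusion

For a fixed number of batches, the cost of exposing an arbitrary classifier at the concentration scale is a stretched exponential with exponent $1/(2R-1)$. Below that cost, the best performance follows the staircase of Theorem 2.

We have not determined the behaviour at the transitions, where $\theta$ is a half-integer. There the two bounds on $\log N$ differ by a factor of order $\log n$. The audit has very large constants and is not proposed as a practical method.

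## References

1. O. J. Sutton, Q. Zhou, I. Y. Tyukin, A. N. Gorban, A. Bastounis, D. J. Higham, How adversarial attacks can disrupt seemingly stable accurate classifiers, arXiv:2309.03665.
2. A. Fawzi, S.-M. Moosavi-Dezfooli, P. Frossard, Robustness of classifiers: from adversarial to random noise, arXiv:1608.08967.
3. A. Shafahi, W. R. Huang, C. Studer, S. Feizi, T. Goldstein, Are adversarial examples inevitable?, arXiv:1809.02104.
4. S. Mahloujifar, D. I. Diochnos, M. Mahmoody, The curse of concentration in robust learning, arXiv:1809.03063.
5. O. Etesami, S. Mahloujifar, M. Mahmoody, Computational concentration of measure: optimal bounds, reductions, and more, SODA 2020, arXiv:1907.05401.
6. S. Beigi, O. Etesami, M. Mahmoody, A. Najafi, New algorithmic directions in optimal transport and applications for product spaces, ISAAC 2025, arXiv:2509.21502.
7. J. Chen, M. I. Jordan, M. J. Wainwright, HopSkipJumpAttack: a query-efficient decision-based attack, arXiv:1904.02144.
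8. G. Głuch, R. Urbanke, Query complexity of adversarial attacks, arXiv:2010.01039.
9. A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994).
10. Y. Kou, Y. Wang, Lower bounds for parallel diffusion sampling, arXiv:2610.09166.
11. N. Linial, Y. Mansour, N. Nisan, Constant depth circuits, Fourier transform, and learnability, J. ACM 40 (1993).
12. A. Klivans, R. O'Donnell, R. Servedio, Learning geometric concepts via Gaussian surface area, FOCS 2008.
13. P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan, The communication complexity of correlation, IEEE Trans. Inf. Theory 56 (2010).
14. M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. 6 (1996).
15. D. Aldous, U. Vazirani, "Go with the winners" algorithms, FOCS 1994.
16. J. Azéma, M. Yor, Une solution simple au problème de Skorokhod, Séminaire de Probabilités XIII (1979).
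17. G. Pledger, F. Proschan, Comparisons of order statistics and of spacings from heterogeneous distributions, in: Optimizing Methods in Statistics, Academic Press, 1971.
18. M. Ledoux, The Concentration of Measure Phenomenon, AMS, 2001.

## Appendix A. Proofs of Theorem 2 and Corollary 3

For Theorem 2, fix $\alpha>0$ and apply Theorem 4 with $r=(\delta/C)^{1/(2K+1)}$. This value is admissible for large $n$, since $\delta\to0$ and $\delta\sqrt n\to\infty$. Moreover,
$$\log(Cr^{-2}\log n)=\Big(\frac{\theta}{K+1/2}+o(1)\Big)\log\log N<\log\log N .$$
This gives the upper bound. For $K\ge1$, the hypothesis of Theorem 5 holds for large $n$ because $\theta>K-\frac12$. For $K=0$ the lower bound is trivial. Now let $\alpha\to0$.

For Corollary 3, apply Theorem 4 with $K=R-1$ and the same choice of $r$, noting that $F_{R-1,R}=1$. Then apply Theorem 5 with $K=R$ and a sufficiently small error, noting that $1-F_{R,R}(p)=(1-p^{1/R})^R$. ∎

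## Appendix B. Proof of Theorem 4

Constants may depend on $K,R,A,p,\alpha$, but never on $n$, $r$ or $E$. We use the following published facts.

- **Transport [14].** Any law $\mu$ on $\mathbb R^n$ has a coupling $(X,Y)$ with $\gamma_n$ such that $\mathbb E\|X-Y\|^2\le2\,\mathrm{KL}(\mu\|\gamma_n)$.
- **Concentration [18].** For every $\varepsilon>0$ there is $C(\varepsilon)$ such that the $C(\varepsilon)$-neighbourhood of any set of $\gamma_n$-measure at least $\varepsilon$ has measure at least $1-\varepsilon$. Also, $P(\|G\|>\sqrt n+u)\le e^{-u^2/2}$ for $u\ge0$.

### B.1. Passing to Gaussian data

The miss probability under $\mathcal D$ is at most $A$ times that under $\mathcal U$. It therefore suffices to treat $\mathcal U$.

Let $\psi(u)=\gamma_n(\mathbb B^n_u(0))^{1/n}$. The map $z\mapsto\psi(\|z\|)z/\|z\|$ is a homeomorphism onto the open unit ball, and it carries $\gamma_n$ to $\mathcal U$. The Gaussian density decreases radially, so $\psi(u)/u$ decreases. Hence
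$$0\le\psi'(u)\le\frac{\psi(u)}u\le\frac{\operatorname{vol}(\mathbb B^n)^{1/n}}{\sqrt{2\pi}}\le\sqrt{e/n},$$
and the map is $\sqrt{e/n}$-Lipschitz.

We may thus assume that the input is $X\sim\gamma_n$ and that $\gamma_n(E)\ge p$. We must submit a point of $E$ within $Cr^{2K+1}\sqrt n$ of $X$, with probability at least $F_{K,R}(p)-\alpha/A$.

### B.2. Two ways of using a batch

**Lemma 6 (Samples can be drawn before their centre is known).** Let $L\ge1$, and draw a pool of $\lceil e^{3L}\rceil$ independent points from $\mathcal N(z,vI)$. For any $z'$ independent of the pool with $\|z'-z\|^2\le Lv$, one can select a member whose law is within $2e^{-L}$ of $\mathcal N(z',vI)$.

*Proof.* Let $\varrho$ be the likelihood ratio of the second Gaussian to the first. Accept each point with probability $\min\{1,e^{-2L}\varrho\}$, and select the first point accepted.

Under $\mathcal N(z',vI)$, the variable $\log\varrho$ is normal with variance at most $L$ and mean at most $L/2$. It therefore exceeds $2L$ with probability at most $e^{-L}$. So an accepted point has law within $e^{-L}$ of the target. No point is accepted with probability at most $\exp(-e^L/2)\le e^{-L}$. ∎

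For a law $\mu$ and a function $h\ge0$, write $\mu^h$ for the probability law proportional to $h\,d\mu$.

**Lemma 7 (A smooth tilt can be applied or removed).** Let $\eta,\zeta\in(0,1)$. There is $C=C(\eta,\zeta)$ with the following property. Let $\mu=\mathcal N(0,vI)$ and $\Lambda\ge1$. Let $h:\mathbb R^n\to[0,1]$ be an unknown $(\Lambda/\sqrt v)$-Lipschitz function with $\int h\,d\mu\ge\eta$.

Suppose we have $\lceil\exp(C\Lambda^2\log n)\rceil$ independent pairs $(w,Y)$, where $w\sim\mu$, $Y\in\{0,1\}$ and $\mathbb E[Y\mid w]=h(w)$. Then we can do either of the following.

- Turn an independent $b\sim\mu$ into a point $b'$ whose law is within $\zeta$ of $\mu^h$.
- Turn an independent $b\sim\mu^h$ into a point $b'$ whose law is within $\zeta$ of $\mu$.

In both cases $P(\|b-b'\|>C\sqrt v)\le\zeta$.

*Proof.* Rescale so that $v=1$. In the orthonormal Hermite basis,
$$\sum_\beta|\beta|\,\hat h(\beta)^2=\int\|\nabla h\|^2d\mu\le\Lambda^2.$$
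So the squared coefficients of degree greater than $J$ sum to at most $\Lambda^2/J$. There are at most $(n+1)^J$ other coefficients. With $T$ samples, each has an unbiased empirical estimate of variance at most $1/T$.

Clipping the resulting polynomial to $[0,1]$ gives $\tilde h$ with
$$\mathbb E\|\tilde h-h\|_{L^2(\mu)}^2\le\Lambda^2/J+(n+1)^J/T.$$
Take $J$ to be a large multiple of $\Lambda^2$, rounded up. With the stated sample size, $\|\tilde h-h\|_{L^1(\mu)}\le\eta\zeta/4$ except with probability $\zeta/4$.

On that event $\mu^{\tilde h}$ is within $\zeta/4$ of $\mu^h$, and $\mathrm{KL}(\mu^{\tilde h}\|\mu)\le\log(2/\eta)$. Take the coupling of $\mu$ and $\mu^{\tilde h}$ given by the transport inequality, and apply its conditional kernel in the required direction. Markov's inequality bounds the displacement. ∎

### B.3. Choosing the level to repair

For $k,t\ge1$ and $q,w\in(0,1]$,
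$$(1-q)F_{k-1,t}(w)+qF_{k-1,t+1}(w)\ge F_{k,t+1}(qw).\tag{1}$$

For $k=1$ the left side is $1$. Otherwise it is the probability of at most $t$ failures in $k$ independent trials whose success probabilities have product $qw$. Replace two of these probabilities, $q_1$ and $q_2$, by their geometric mean. This preserves the probability that neither trial fails, and does not decrease the probability $1-q_1-q_2+q_1q_2$ that both fail. So the number of failures becomes stochastically larger. Repeatedly averaging the largest and smallest probabilities in this way makes them all converge to $(qw)^{1/k}$, which proves (1).

Now consider a finite $S$-ary tree of height $k\ge1$. Its nodes carry scores in $[0,1]$, and each internal score is the average of its children's scores. Choose a uniformly random ray from the root to a leaf, with scores $m_0,\dots,m_k$. Let $V_j$ be the largest score among the children of the ray's node at level $j-1$.

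If $m_0>0$, put
$$a=\max\{F_{k-j,t}(V_j):1\le j\le k,\ V_j\ge m_0\}.\tag{2}$$
The set is nonempty because $V_1\ge m_0$.

**Lemma 8.** For $t\ge1$ and $m_0>0$,
$$\mathbb E\big[a+(1-a)\min\{1,m_k/m_0\}\big]\ge F_{k,t+1}(m_0).$$

*Proof.* Let $W_j=\max\{m_0,V_1,\dots,V_j\}$, so that $m_j\le W_j$. Let $a_j$ be the maximum (2) restricted to indices at most $j$, with $a_0=0$. Define
$$Y_j=\Big(1-\frac{m_j}{W_j}\Big)a_j+\frac{m_j}{W_j}F_{k-j,t+1}(W_j).$$

The first $j-1$ steps of the ray determine $W_j$ and $a_j$. Given these steps, $m_j$ has mean $m_{j-1}$. Writing $u=m_{j-1}/W_{j-1}$ and $q=W_{j-1}/W_j$, the conditional mean of $Y_j$ is
$$(1-u)a_j+u\big[(1-q)a_j+qF_{k-j,t+1}(W_j)\big].$$

If $q<1$, then $W_j=V_j$ and so $a_j\ge F_{k-j,t}(W_j)$. In all cases, (1) shows that the bracket is at least $F_{k-j+1,t+1}(W_{j-1})$. Since $a_j\ge a_{j-1}$, the conditional mean is at least $Y_{j-1}$.

Hence $\mathbb EY_k\ge Y_0=F_{k,t+1}(m_0)$. Finally, $Y_k=a+(1-a)m_k/W_k$ and $m_k/W_k\le\min\{1,m_k/m_0\}$. ∎

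### B.4. An ideal search

We first describe a search that ignores how far it moves. Put
$$s_m=r^m,\qquad v_m=s_{m-1}^2-s_m^2,\qquad \mu_m=\mathcal N(0,v_mI),\qquad M_d(z)=P(z+s_{2d}G\in E).$$
Fix a small $\varepsilon\le p/(6R)$ and then a large integer $S$. Constants in $O(\varepsilon)$ depend only on $K,R,p$.

A *tree grown from $z$ at depth $d$* is defined recursively.

- If $d<K$, the node has $S$ independent children at depth $d+1$. Each is located at $z+b+b'$, with independent $b\sim\mu_{2d+1}$ and $b'\sim\mu_{2d+2}$.
- If $d=K$, the node has $S$ independent *test points* $z+s_{2K}G$.

The *pattern* of the tree records which test points lie in $E$. The *score* of a node is the fraction of the test points below it that lie in $E$.

Given a node's position $z$, its score is an average of $S$ independent $[0,1]$-valued variables with mean $M_d(z)$. By Hoeffding's inequality,
$$P(|\text{score}-M_d(z)|>\varepsilon\mid z)\le2e^{-2S\varepsilon^2}.\tag{3}$$

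The search has a state $(i,z)$, initially $(0,0)$, and runs for $R$ rounds. A round that is followed by $t$ more rounds proceeds as follows.

1. Grow a tree from $z$ at depth $i$, and mark the ray that always takes the first child. With $k=K-i$, define $m_j$ and $V_j$ as in B.3.
2. Declare the round *won* if $m_k\ge2\varepsilon$.
3. If $k=0$ or $t=0$, keep the state. Otherwise let $j$ be the least index attaining (2), or let $j=1$ if $m_0=0$. Put $d=i+j$, and let $y$ be the ray's node at depth $d-1$. The new state is $(d,z')$, where $z'$ is a fresh child of $y$ conditioned on its own fresh tree having score $V_j$.

**Lemma 9.** If $S$ is large enough, some round is won with probability at least $F_{K,R}(p)-O(\varepsilon)$.

*Proof.* Call a round *accurate* if every score in its tree is within $\varepsilon$ of the corresponding value of $M$ and, when a move is made, $M_d(z')\ge V_j-\varepsilon$. We first show that a round is accurate with probability at least $1-\varepsilon$.

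The first condition follows from (3) and a union bound over at most $2S^K$ nodes. For the second, let $\pi_y$ be the law of the score of a child of $y$. It has at most $S^K+1$ atoms. So, except with probability $2K/S$, every child of every ray node $y$ has a score of $\pi_y$-probability at least $S^{-K-2}$. In that case (3) bounds the conditional probability of $M_d(z')<V_j-\varepsilon$ by $2S^{K+2}e^{-2S\varepsilon^2}$. All these errors tend to zero as $S\to\infty$.

Let $P_t(i,z)$ be the probability of winning at least one of $t$ remaining rounds from the state $(i,z)$. We prove by induction on $t$ that
$$M_i(z)\ge p/2+2(t-1)\varepsilon\quad\Longrightarrow\quad P_t(i,z)\ge F_{K-i,t}(M_i(z))-O(\varepsilon).\tag{4}$$
If $i=K$, an accurate round is won. If $i<K$ and $t=1$, then $P_1\ge\mathbb Em_k-2\varepsilon=M_i(z)-2\varepsilon$.

Now consider $t+1$ rounds with $i<K$. Let $Z$ be the quantity inside the expectation in Lemma 8, with $Z=0$ if $m_0=0$. The children of each node are exchangeable, so the marked ray may be treated as uniform. The finitely many functions $F$ involved are Lipschitz on $[p/2,1]$. Lemma 8 and (3) therefore give
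$$\mathbb EZ\ge F_{k,t+1}(M_i(z))-O(\varepsilon).$$

If the round is won, the payoff is $1\ge Z$. If it is accurate and not won, then $Z\le a+4\varepsilon/p$. In that case we also have
$$M_d(z')\ge V_j-\varepsilon\ge m_0-\varepsilon\ge M_i(z)-2\varepsilon,$$
so the induction hypothesis gives $P_t(d,z')\ge a-O(\varepsilon)\ge Z-O(\varepsilon)$. Taking expectations proves (4). The lemma follows because $M_0(0)\ge p$. ∎

### B.5. Running the search near the input

Given $X$, the audit samples a decomposition $X=b_1+\dots+b_{2K+2}$ from the conditional law of independent Gaussians given their sum. Here $b_m\sim\mu_m$ for $m\le2K+1$, and $b_{2K+2}\sim\mathcal N(0,s_{2K+1}^2I)$. Write $z_m=b_1+\dots+b_m$ for the current partial sums. The last two increments are used only in B.6.

The state of the audit is $(i,z_{2i})$. Its *history* consists of the patterns of the earlier rounds and all states so far. We maintain the following invariant, up to total variation error $O(\varepsilon)$.

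> The history has the same law as in the ideal search. Given the history, the increments $b_m$ with $2i<m\le2K$ are independent with laws $\mu_m$.

This holds exactly at the start. Assuming it holds exactly before a round, we carry out the round in one batch, with error $O(\varepsilon)$. The round will move $z_{2K}$ by at most a constant, except with probability $O(\varepsilon)$. These errors add over the $R$ rounds.

**The main tree.** Use the current increments for the marked ray and fresh randomness for the rest of the tree. Query all its test points. The pattern $\omega$ determines whether the round is won. If a move is due, it also determines $d$ and $V_j$.

**Experiments.** For $1\le m\le2K$, define an *experiment at $(m,z)$* as follows. If $m$ is even, grow a tree from $z$ at depth $m/2$. If $m$ is odd, first add a $\mu_{m+1}$ increment to $z$, and grow a tree from there at depth $(m+1)/2$. The outcome is the pattern.

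An experiment costs at most $S^{K+1}$ non-adaptive queries and has at most $Q=2^{S^{K+1}}$ outcomes. It depends on $z$ only through at most $S$ independent Gaussian points centred at $z$, each of variance at least $\frac34s_m^2$. By Pinsker's inequality, the probability of any set of outcomes is $(\sqrt S/s_m)$-Lipschitz in $z$.

Lemma 7 therefore applies to any such probability, with $\mu=\mu_m$ and $\Lambda=\sqrt S/r$. It needs $T=\exp(O(r^{-2}\log n))$ experiments, launched from Gaussian samples about the relevant centre. The set of outcomes may be chosen after the batch, provided the choice is independent of these experiments.

**Removing the conditioning.** Condition on the history, on $\omega$, and on $z_0,\dots,z_{2d-2}$. Let $h_m(z)$ be the probability that an experiment at $(m,z)$ reproduces the part of $\omega$ below $z_m$. By Bayes' rule and the branching structure, the rest of the ray is a Markov chain in which
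$$b_m\mid z_{m-1}\ \sim\ \mu_m^{\,h_m(z_{m-1}+\,\cdot\,)},\qquad 2d-1\le m\le2K.$$

For each such $m$, use Lemma 7 to turn $b_m$ into $\tilde b_m$ with target law $\mu_m$. Use independent experiments about the *old* centre $z_{m-1}$, which is known before the batch.

The normalising constant of this tilt is the probability, given $z_{m-1}$, of the outcome actually observed. Averaging over $\omega$, it is less than $\eta$ with probability at most $Q\eta$. Otherwise, given the earlier $b$'s and $\tilde b$'s, the law of $\tilde b_m$ is within $\zeta$ of $\mu_m$. So, up to error $2K(Q\eta+\zeta)$, the $\tilde b_m$ are independent with laws $\mu_m$, and are independent of everything on which we conditioned.

**Moving to the new state.** For $m=2d-1$ and $m=2d$, let $g_m(z)$ be the probability that the tree in an experiment at $(m,z)$ has score $V_j$. The ideal move is generated by setting $z'_{2d-2}=z_{2d-2}$ and then
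$$b'_m\sim\mu_m^{\,g_m(z'_{m-1}+\,\cdot\,)},\qquad z'_m=z'_{m-1}+b'_m\qquad(m=2d-1,\,2d).$$
We produce these two increments in turn from $\tilde b_{2d-1}$ and $\tilde b_{2d}$, using Lemma 7 with new experiments. For $m>2d$ we set $b'_m=\tilde b_m$.

The first normalising constant is $\pi_y(V_j)$, which is less than $\eta$ with probability at most $KSQ\eta$. The second is $g_{2d-1}(z'_{2d-1})$. When the first is at least $\eta$, the second is less than $\eta^2$ with probability at most $\eta$ under the ideal move. We therefore use Lemma 7 with $\eta^2$ in place of $\eta$.

The centre for $m=2d-1$ is known before the batch. The centre $z'_{2d-1}$ for $m=2d$ is not. However, outside the exceptional events of Lemma 7,
$$\|z'_{2d-1}-z_{2d-1}\|\le2C\sqrt{v_{2d-1}}=(2C/r)\sqrt{v_{2d}}.$$
Take $L=\max\{4C^2/r^2,\log(2T/\zeta)\}$. Before the batch, draw $T$ independent pools about $z_{2d-1}$ as in Lemma 6, with variance $v_{2d}$, and launch an experiment from every member. Once $z'_{2d-1}$ is known, select one member from each pool. Given all the increments constructed so far, this provides the $T$ required experiments up to error $\zeta$.

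**Cost and error.** The audit prepares these experiments for every possible $m$ and $d$, so all queries go into a single batch. Their number is $\exp(O(r^{-2}\log n))$.

Choose $\eta=\varepsilon/(SQ)$ and $\zeta=\varepsilon$. Then the new increments $b'_m$ satisfy the invariant up to error $O(\varepsilon)$. There are at most $2K+2$ applications of Lemma 7, and $v_m\le1$. So the total displacement is bounded by a constant, except with probability $O(\varepsilon)$.

### B.6. Producing the witness

Put $s=s_{2K+1}$. In each batch, the audit also queries $T_0=\lceil\exp(C_0r^{-2})\rceil$ independent points $y+sG$. Here $y=z_{2K}+b_{2K+1}$, and $z_{2K}$ is the current end of the marked ray. The answers play no part in the moves, so $b_{2K+1}$ is independent of $z_{2K}$.

By (3) and the invariant, the probability that a round is won while $M_K(z_{2K})<\varepsilon$ is $O(\varepsilon)$. Suppose therefore that $M_K(z_{2K})\ge\varepsilon$, and write $u(w)=P(w+sG\in E)$.

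The set $\{b:u(z_{2K}+b)\ge\varepsilon/2\}$ has $\mu_{2K+1}$-measure at least $\varepsilon/2$. By concentration, except with probability $\varepsilon$ there is $y^*$ with $u(y^*)\ge\varepsilon/2$ and $\|y-y^*\|\le Cs/r$. The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives
$$u(y)\ge u(y^*)^2e^{-\|y-y^*\|^2/s^2}\ge(\varepsilon/2)^2e^{-C^2/r^2}.$$
For large $C_0$, one of the $T_0$ points then lies in $E$, except with probability $\varepsilon$.

Since $r^{-2}\le n$, all these points lie within $Cs\sqrt n$ of $y$, and $\|b_{2K+2}\|\le Cs\sqrt n$, except with probability $\varepsilon$. The accumulated movement of $z_{2K}$ is bounded by a constant, and $s\sqrt n\ge1$. So the witness is within $Cr^{2K+1}\sqrt n$ of $X$, after enlarging $C$.

By Lemma 9, the audit succeeds with probability at least $F_{K,R}(p)-O(\varepsilon)$. Taking $\varepsilon$ small completes the proof. ∎

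## Appendix C. Proof of Theorem 5

The claim is trivial if $R>K$, so assume $R\le K$. Fix an audit.

### C.1. A random classifier

Choose $p'\in(p,1)$ close to $p$, and put $\lambda=\log(1/p')$. For a small constant $\tau\in(0,\frac12)$, let
$$L=\log(N/\tau),\qquad \sigma_j=\tau\Big(\frac{\tau}{8L}\Big)^{j-1},\qquad \rho_j=\sigma_j\sqrt n,\qquad w_j=\frac{\tau\sigma_j}{\sqrt{8L}}.$$
If $c$ is small enough in terms of $\tau$ and $K$, the hypothesis gives $\delta\le w_K$.

For each *scale* $j=1,\dots,K$, take an independent Poisson process in $\mathbb R^n$ with intensity $\lambda/(K\operatorname{vol}\mathbb B^n_{\rho_j}(0))$. Place a closed ball of radius $\rho_j$ at each of its points. Let $E$ be the set of uncovered points, and let $H$ be the set of points covered at $R$ or more different scales.

For a fixed $x$, the numbers $n_j$ of balls of each scale that contain $x$ are independent Poisson variables of mean $\lambda/K$. Hence
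$$P(x\in E)=p',\qquad P(x\in H)=1-F_{K,R}(p').\tag{5}$$
Given these numbers, the centres of those balls are independent and uniform in the respective balls $\mathbb B^n_{\rho_j}(x)$. They are also independent of all the balls that do not contain $x$.

### C.2. Near and far queries

Let $\xi$ be uniform in $\mathbb B^n_{\rho_j}(x)$, and let $y$ be a fixed point at distance $\ell$ from $x$.

**Far queries.** The intersection $\mathbb B^n_{\rho_j}(x)\cap\mathbb B^n_{\rho_j}(y)$ is either empty or contained in a ball of radius $(\rho_j^2-\ell^2/4)^{1/2}$. Therefore
$$P\big(y\in\mathbb B^n_{\rho_j}(\xi)\big)\le e^{-\ell^2/(8\sigma_j^2)}.\tag{6}$$
Since $w_i^2=8L\sigma_{i+1}^2$, this is at most $e^{-L}$ whenever $\ell>w_i$ for some $i<j$.

**Near queries.** Call the ball *deep* if $\|x-\xi\|^2\le\rho_j^2-2\tau\sigma_j^2$. It fails to be deep with probability $1-(1-2\tau/n)^{n/2}\le\tau$.

Suppose that $0<\ell\le w_j$ and that a deep ball does not contain $y$. Expanding $\|y-\xi\|^2$ gives
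$$2(y-x)\cdot(x-\xi)>2\tau\sigma_j^2-\ell^2\ge\tau\sigma_j^2.$$
So the component of $x-\xi$ along $y-x$ exceeds $\sigma_j\sqrt{2L}$.

By [1, Theorem 1], a cap at distance $h\le\rho$ from the centre of a ball of radius $\rho$ has relative volume at most $\frac12(1-h^2/\rho^2)^{n/2}$. Thus
$$P(\text{the ball is deep and does not contain }y)\le e^{-L}\qquad(\ell\le w_j).\tag{7}$$

### C.3. Each batch reveals at most one scale

Condition on $x$, the audit's internal randomness, the balls not containing $x$, and the numbers $n_j$. Suppose that $x\in H$. Let $j_1<\dots<j_R$ be the first $R$ scales with $n_j>0$. At each of them, designate one of the balls containing $x$ uniformly at random.

Consider a modified run in which batch $t$ is answered after deleting the balls that contain $x$ and have scale greater than $j_t$. The queries in batch $t$ of this run are independent of the centres of the balls containing $x$ at scales $j_t$ and beyond.

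We apply (6), (7) and a union bound. Outside an event of probability at most
$$R\tau+RN\Big(1+\sum_jn_j\Big)e^{-L}=R\tau\Big(2+\sum_jn_j\Big),$$
every query $y$ in every batch $t$ of the modified run has the following two properties.

- If $\|y-x\|\le w_{j_t}$, then $y$ lies in the designated ball of scale $j_t$.
- If $\|y-x\|>w_{j_t}$, then $y$ lies in none of the deleted balls.

In both cases the modified answer is the true answer. By induction on $t$, the two runs coincide. Every query within $\delta\le w_K$ of $x$ falls under the first case, so it lies outside $E$.

Averaging, and using $\mathbb E\sum_jn_j=\lambda$, we obtain
$$P(x\in H\text{ and an attack is detected})\le R\tau(2+\lambda).\tag{8}$$

### C.4. Fixing the classifier and the data

Let $Z$ be either $E$ or $H$. Whether $x\in Z$ depends only on the balls containing $x$. By (6), the expected number of balls containing both $x$ and $x'$ is at most $\nu=\lambda e^{-\|x-x'\|^2/(8\tau^2)}$.

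Deleting these common balls makes the events $x\in Z$ and $x'\in Z$ independent. It changes the configuration with probability at most $\nu$. So the covariance of the two events is at most $3\nu$.

Two independent points from $\mathcal U$ are within $\frac12$ of each other with probability at most $2^{-n}$. Hence
$$\operatorname{Var}\mathcal U(Z)\le3\lambda\big(e^{-1/(32\tau^2)}+2^{-n}\big).$$

Given $\varepsilon>0$, take $\tau$ small and $n$ large. By (5), (8) and the inequalities of Chebyshev and Markov, there is a configuration of balls with
$$\mathcal U(E)\ge p,\qquad \mathcal U(H)\ge1-F_{K,R}(p')-\varepsilon,\qquad \int_HP(\text{detection}\mid x)\,d\mathcal U(x)\le\varepsilon .$$

Let $\mathcal D$ be uniform on a subset of $\mathbb B^n$ of $\mathcal U$-measure $1/A$ that either contains $H\cap\mathbb B^n$ or is contained in it. Then $\mathcal D\le A\,\mathcal U$, and the audit misses with probability at least
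$$\min\{1,A\,\mathcal U(H)\}-A\varepsilon\ \ge\ \min\{1,A(1-F_{K,R}(p'))\}-2A\varepsilon .$$
Choosing $p'$ close enough to $p$ and $\varepsilon$ small enough proves the theorem. ∎
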